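# The Lai–Robbins rate at every stage in stochastic multi-armed bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an anytime algorithm for stochastic bandits whose guarantees hold for each individual decision. At every stage $t$, the expected gap of the arm it pulls is $O(\sqrt{K/t})$ and, if the best arm is unique, $O(t^{-1}\sum_k1/\Delta_k)$, with no logarithmic factor. The second bound comes within any prescribed factor $1+\eta$ of the Lai–Robbins constant, with a remainder controlled uniformly in the number of arms and in the gaps. Summing over the stages gives a finite-time regret bound whose leading term we show to be sharp, problem by problem. This bound identifies the term missing from a conjecture of Degenne and Perchet.

## 1. INTRODUCTION

In the stochastic bandit problem, an agent pulls at each stage $t\ge1$ an arm $\pi_t\in\{1,\dots,K\}$ and observes an independent reward with law $\nu^{(\pi_t)}$. As in (Degenne & Perchet, 2016), the law $\nu^{(k)}$ has mean $\mu^{(k)}$ and satisfies

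$$\log\mathbb E\,e^{y(X-\mu^{(k)})}\le y^2/8\quad\text{for all }y\in\mathbb R .$$

We assume that the gaps $\Delta_k=\mu^*-\mu^{(k)}$ are at most 1 and not all zero. This covers rewards in $[0,1]$. We write $T^{(k)}(t)$ for the number of pulls of arm $k$ up to stage $t$, $R_t=\sum_k\Delta_kT^{(k)}(t)$ for the regret, and $\Delta_{\min}$ for the smallest positive gap. Let $\log_+=\max\{0,\log\}$, $\overline{\log}=\max\{1,\log\}$ and

$$S=\sum_{k:\Delta_k>0}\frac1{\Delta_k},\qquad H=\Big(\sum_{k:\Delta_k>0}\frac1{\Delta_k^2}\Big)^{-1}.$$

Degenne and Perchet looked for one algorithm that is optimal at all stages for three types of bounds. They obtained two of them with MOSS-anytime. For the third, which involves all the gaps, they conjectured the form $CS\,\overline{\log}(tH)+C_K$.

Optimality at all stages can be understood in two ways.

**Cumulative:** the sum $\mathbb ER_t$ is small for every $t$. This is the usual meaning.

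**Stagewise:** the single term $\mathbb E\Delta_{\pi_t}$ is small for every $t$. In a clinical trial, this is a guarantee for each patient. It also controls the regret on any window of time and under any weighting of the stages.

Replaying a random earlier decision turns a cumulative bound into a stagewise bound of order $\mathbb ER_t/t$. For gap dependent bounds this loses a factor $\log t$, since the derivative of the lower bound of Lai & Robbins (1985) is $S/(2t)$.

We show that this derivative can be approached without knowing the gaps or the horizon. For every $\eta>0$ we construct one algorithm with the following guarantees. They are stated here for a unique optimal arm, and $C$ depends only on $\eta$.

**Distribution free bound:** $\mathbb E\Delta_{\pi_t}\le C\sqrt{K/t}$ for all $t$.

**Single parameter dependent bound:** $\mathbb E\Delta_{\pi_t}\le CK/(t\Delta_{\min})$ for all $t$.

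**Distribution dependent bound:** $\mathbb E\Delta_{\pi_t}\le CS/t$ for all $t$, and $\mathbb E\Delta_{\pi_t}\le(1+\eta)S/(2t)$ for $t\ge CS/\Delta_{\min}$.

All three follow from one inequality, Theorem 2. It also gives $\mathbb ER_t\le(1+\eta)B_t+CS$ for all $t$, where

$$B_t=\sum_{k:\Delta_k>0}\frac1{2\Delta_k}\log_+\frac{t\Delta_k}{S}.$$

Conversely, a policy that achieves $B_t+S$ up to some constant factor on all Gaussian problems cannot improve the leading term $B_t$ on any of them, even if it knows the horizon (Theorem 1).

Section 2 proves the lower bounds. Section 3 presents the algorithm, its analysis and a comparison with earlier work.

## 2. THE BENCHMARK

With full information, stagewise bounds are immediate. Follow-the-leader pulls arm $k$ at stage $t+1$ with probability at most $e^{-t\Delta_k^2}$, so its expected gap is at most $S/(et)$. Its total regret is $O(S)$ (Degenne & Perchet, 2016). We therefore regard terms of order $S$ in $\mathbb ER_t$ as remainders, and ask what bandit feedback costs on top of them.

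A *Gaussian problem* has Gaussian rewards of variance $1/4$ and a unique optimal arm. We use the standard change of measure inequalities.

**Lemma 1** (see Lattimore & Szepesvári, 2020, Chapters 14 and 15; Garivier et al., 2019)**.** *Let two Gaussian problems, with probabilities $\mathbb P$ and $\mathbb P'$, differ only in the mean of arm $k$, by an amount $d$. Let $I=2d^2\,\mathbb ET^{(k)}(t)$. Every event $E$ determined by the first $t$ stages satisfies*

$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-I},\qquad I\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2 .$$

The next theorem is a finite-time version of the Lai–Robbins bound. Its proof follows the method of Lattimore (2016; 2018).

**Theorem 1.** *Fix $K$, $t$, $c\ge1$ and $\epsilon\in(0,1/2]$. Consider a policy, possibly depending on $t$, that satisfies one of the following:*

*(a) $\mathbb ER_t\le c(B_t+S)$ on all Gaussian problems with gaps at most $2\epsilon$;*

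*(b) $t\,\mathbb E\Delta_{\pi_t}\le c(B_t+S)$ on all these problems.*

*Then on every Gaussian problem with gaps at most $\epsilon$, and for every $\eta\in(0,1)$,*

$$\mathbb ER_t\ge(1-3\eta)B_t-\frac S2\log\frac{12c}{\eta^3}.$$

*Proof.* Let $M=B_t+S$. Then $M=\sum_{j:\Delta_j>0}\psi(\Delta_j)$, where $\psi(x)=x^{-1}(1+\frac12\log_+(tx/S))$ is decreasing.

Fix a suboptimal arm $k$ and raise its mean to $\mu^*+\eta\Delta_k$. Primes refer to the new problem. The former optimal arm now has gap $\eta\Delta_k$, and the gaps of the remaining arms have increased. The positive gaps of the two problems can thus be paired so that $\Delta'\ge\eta\Delta$, which gives $\psi(\Delta')\le\psi(\Delta)/\eta$. Hence

$$M'\le\sum_{j:\Delta'_j>0}\psi(\Delta_j')+\frac{S'}2\log_+\frac S{S'}\le\frac M\eta+\frac S2\le\frac{2M}\eta .$$

Apply the first inequality of Lemma 1, with $E=\{T^{(k)}(t)>t/2\}$ in case (a) and $E=\{\pi_t=k\}$ in case (b). In both cases,

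$$\frac{3cM}\eta\ge\frac{t\eta\Delta_k}4\exp\big(-2(1+\eta)^2\Delta_k^2\,\mathbb ET^{(k)}(t)\big).$$

Since also $\mathbb ET^{(k)}(t)\ge0$,

$$2(1+\eta)^2\Delta_k^2\,\mathbb ET^{(k)}(t)\ge\log_+\frac{t\Delta_k}S-\log\frac{12cM}{\eta^2S}.$$

Divide by $2\Delta_k$, sum over $k$, and use $\log(M/S)\le\eta B_t/S+\log(1/\eta)$. This yields

$$(1+\eta)^2\,\mathbb ER_t\ge\Big(1-\frac\eta2\Big)B_t-\frac S2\log\frac{12c}{\eta^3},$$

which implies the claim. □

The most direct stagewise goal would be $\mathbb P\{\pi_t=k\}\le c/(t\Delta_k^2)$ with an absolute constant $c$. This is impossible, so a bound for individual arms needs a remainder.

**Lemma 2.** *If a policy satisfies $\mathbb P\{\pi_t=k\}\le c/(t\Delta_k^2)$ for all $t$, all suboptimal $k$ and all Gaussian problems with $K$ arms, then $c=\Omega(\log K)$.*

*Proof.* Give mean $1/2$ to arm 1 and mean 0 to the others, and let $t=\lceil8cK\rceil$. Then $\mathbb P\{\pi_t=1\}\ge1/2$. If the mean of an arm $k\ne1$ is raised to 1, this probability becomes at most $1/(2K)$. Lemma 1 gives $2\,\mathbb ET^{(k)}(t)\ge\frac12\log(K/2)$. Summing over $k$, we get $8cK+1\ge\frac{K-1}4\log(K/2)$. □

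## 3. STAGEWISE OPTIMAL ALGORITHM FOR BANDITS

The algorithm pulls a *leader* most of the time. At geometrically spaced stages it runs a *round*, in which it tests every arm against the leader on fresh samples and selects a new leader among the arms that are not rejected. Three features drive the analysis.

- The old leader always takes part in the selection. A bad leader therefore persists mainly when the best arm is rejected in many consecutive rounds, and a fixed confidence level per round is enough.
- A sequential test for a gap of unknown scale normally pays an iterated logarithm (Farrell, 1964). We avoid it by centering the test of each arm on the duration of that arm's previous test.
- The schedule has a random phase, which spreads the cost of a round evenly in $\log t$.

The selection uses a knockout tournament with growing sample sizes, as in (Falahatgar et al., 2017), in the spirit of median elimination (Even-Dar et al., 2006). Its inputs are a set of $n$ arms and an integer $N$. At level $i=1,2,\dots$, the remaining arms are paired, with one bye if needed. Both arms of each pair are pulled $i^6N$ times, and the one with the larger average on these pulls advances. The tournament ends when one arm remains. Let $c_0=2\sum_{i\ge1}i^62^{-i/2}$.

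**Lemma 3.** *Any $n'$ of the $n$ arms receive in total at most $c_0N\sqrt{nn'}$ pulls in the tournament. The mean of the winner is at least the best mean in the set minus $\xi/\sqrt N$, where $\xi\ge1$ and each moment of $\xi$ is bounded by a constant depending only on its order.*

*Proof.* If level $i$ takes place, it has $\lceil n/2^{i-1}\rceil\le4n2^{-i}$ arms. The first claim follows from $\min\{n',4n2^{-i}\}\le2\sqrt{nn'}\,2^{-i/2}$.

By Hoeffding's inequality, the best arm remaining at level $i$ loses to an arm that is worse by more than $z/(2i^2\sqrt N)$ with probability at most $e^{-i^2z^2/4}$. The total loss thus exceeds $z/\sqrt N$ with probability at most $\sum_ie^{-i^2z^2/4}$. □

The algorithm has one parameter $\beta\in(0,1/10]$. Set

$$m=\lceil1/\beta\rceil,\qquad a=\log(16/\beta^3),\qquad\rho=\lceil e^{a/\beta^2}\rceil,\qquad\Lambda=(1+2\beta)\log\rho,$$

$$\phi(z)=a+\beta^2|\log z|,\qquad b_r=K\rho^r,\qquad t_r=2(m+c_0)b_r/\beta .$$

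We will often use that $a\ge1$ and $\Lambda\ge a/\beta^2\ge100$.

**Algorithm 1** Audit.

> Set $\ell_0=1$, $N_0=1$ and $s_{k,0}=1$ for all $k$. Draw $U$, the sum of two independent uniform variables on $[0,1]$.
>
> **for** $r\ge1$ **do**
>
> 1. *Wait.* Pull the leader $\ell_{r-1}$ up to and including stage $\lceil t_r\rho^U\rceil$, and discard these rewards.
> 2. *Test.* Declare all arms standing. For $s=1,2,\dots$:
>    - Pull the leader $m$ times and every other standing arm once. Set $s_{k,r}=s$ for every standing arm $k$, the leader included.
>    - For each standing $k\ne\ell_{r-1}$, let $\hat g_{k,s}$ be the average reward of the leader minus that of arm $k$, both computed within this test. Reject $k$ if
>    $$\hat g_{k,s}>(1+\beta)\sqrt{\frac{\Lambda+2\phi(s/s_{k,r-1})}{2s}}.$$
>    - If $\sum_ks_{k,r}\ge b_r$ or $s=\rho^8N_{r-1}$, set $N_r=s$ and end the test.
> 3. *Select.* Run the tournament on the standing arms with $N=N_r$, and let $\ell_r$ be the winner.
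>
> **end for**

Round $r$ consists of items 2 and 3. Since $\sum_ks_{k,r}\le b_r+K\le2b_r$, it makes at most $2(m+c_0)b_r=\beta t_r$ pulls. The rounds therefore do not overlap. The rewards collected while waiting are discarded, so the content of the rounds is independent of $U$.

The shape of the rejection boundary comes from the following peeling bound.

**Lemma 4.** *Let $W_s$ be the sum of the first $s$ terms of a sequence of independent variables whose log-Laplace transforms are at most $(1+\beta)y^2/8$. For $s_0\ge1$, let*

$$\chi=\sup_{s\ge1}\Big(\frac{2W_s^2}{(1+\beta)^2s}-\phi(s/s_0)\Big)_+ .$$

*Then $\mathbb P\{\chi>z\}\le e^{-z}$ for all $z\ge0$.*

*Proof.* Split the values of $s$ into blocks $(1+\beta)^i\le s/s_0<(1+\beta)^{i+1}$, for $i\in\mathbb Z$. On block $i$ we have

$$\phi(s/s_0)\ge\phi_i:=a+\beta^2\log(1+\beta)\min\{|i|,|i+1|\}.$$

By Hoeffding's maximal inequality, this block contributes at most $2e^{-z-\phi_i}$. Finally, $2\sum_ie^{-\phi_i}\le16e^{-a}/\beta^3=1$. □

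### 3.1. Stagewise upper bound

The remainder in our bound involves the function

$$\Theta(y)=\sum_{k=1}^K\frac1{y^{1/2}(\Delta_k\vee y)^{3/2}},\qquad y>0,$$

with $\Theta(0)=\infty$. It plays the role of the time needed to resolve gaps of size $y$. It belongs to a family introduced by Lattimore (2016), in whose notation $\Theta(\Delta_i)=k_{i,3/4}/\Delta_i^2$.

The function $\Theta$ decreases continuously from $\infty$ to 0, and $\Theta(1)=K$. For $y>0$ and $\lambda\ge1$,

$$\sum_k(\Delta_k\vee y)^{-2}\le\Theta(y)\le\frac K{y^2},\qquad\lambda^{1/2}\,\Theta(\lambda y)\le\Theta(y)\le\lambda^2\,\Theta(\lambda y).\tag{1}$$

**Theorem 2** (Stagewise bound for Audit)**.** *For every $\eta\in(0,1]$ there are $\beta$, $\gamma>0$ and $C$, depending only on $\eta$, with the following property. For every $K$, every problem, every stage $t\ge1$, every $y>0$ and every set $\mathcal A$ of arms with gaps at least $y$,*

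$$\mathbb P\{\pi_t\in\mathcal A\}\le\frac{1+\eta}{2t}\sum_{k\in\mathcal A}\frac1{\Delta_k^2}+C\Big(\frac{\Theta(y)}t\Big)^{1+\gamma}.$$

The optimal arm need not be unique. By the Lai–Robbins bound for Gaussian rewards, the factor $1+\eta$ cannot be replaced by a number below 1.

*Proof.* The letter $C$ denotes constants that depend only on $\beta$. The constants $c$ are absolute, and the constants $c_q$ depend only on $q$. All may change from line to line. We write $\|\cdot\|_q$ for the $L^q$ norm and $\mathcal F_r$ for the history of the first $r$ rounds. Let

$$D_r=\Delta_{\ell_r},\qquad x_r=N_r^{-1/2}.$$

**Step 1: the effect of one round.** Extend the samples of the test of round $r$ to infinite sequences. Given $\mathcal F_{r-1}$, for $k\ne\ell_{r-1}$, the statistic $\hat g_{k,s}$ has mean $g_k=\Delta_k-D_{r-1}$. Since $1/m\le\beta$, Lemma 4 applies to $s(\hat g_{k,s}-g_k)$ with $s_0=s_{k,r-1}$. It provides a variable $\chi_{k,r}$ with $\mathbb P\{\chi_{k,r}>z\mid\mathcal F_{r-1}\}\le e^{-z}$. For the leader we set $\chi_{k,r}=0$.

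Write $\phi$ for $\phi(s/s_{k,r-1})$. If arm $k$ is rejected at step $s$, then

$$\frac{g_k\sqrt{2s}}{1+\beta}>\sqrt{\Lambda+2\phi}-\sqrt{\chi_{k,r}+\phi}.\tag{2}$$

If it is tested at step $s$ and not rejected, then

$$\frac{g_k\sqrt{2s}}{1+\beta}\le\sqrt{\Lambda+2\phi}+\sqrt{\chi_{k,r}+\phi}.\tag{3}$$

Fix an optimal arm, and let $F_r$ be the indicator that it is rejected in round $r$. For this arm $g_k\le0$, so (2) gives $\mathbb E[F_r\mid\mathcal F_{r-1}]\le e^{-\Lambda}$. The tournament always contains the old leader, and it contains the optimal arm when $F_r=0$. By Lemma 3,

$$D_r\le\xi_rx_r+F_rD_{r-1},\tag{4}$$

where $\xi_r\ge1$ has bounded moments conditionally on everything that precedes the tournament.

Let $z_r=\log_+(D_r/x_r)$, so that $z_0=0$. Since $x_r\ge\rho^{-4}x_{r-1}$, inequality (4) gives $z_r\le\log(2\xi_r\rho^4)+F_rz_{r-1}$. Therefore $\|z_r\|_q\le c_q\Lambda+e^{-1/q}\|z_{r-1}\|_q$, and

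$$\|z_r\|_q\le c_q\Lambda\quad\text{for all }r\ge0,\ q\ge1.\tag{5}$$

**Step 2: the duration of the test of a suboptimal arm.** We show that for each suboptimal arm $k$ and each $r\ge1$ there is a variable $V_{k,r}\ge1$ such that

$$s_{k,r}\le\frac{V_{k,r}}{\Delta_k^2}\ \text{ if }D_{r-1}\le\beta\Delta_k,\qquad\mathbb EV_{k,r}\le\frac{1+c\beta}2\log\rho,\qquad\|V_{k,r}\|_q\le c_q\Lambda.\tag{6}$$

We drop the index $k$. Let $n_r=\min\{N_r,\Delta^{-2}\}$, and note that $n_r\le\rho^8n_{r-1}$. We measure how much too long or too short a test is by

$$u_r=\log_+(s_r\Delta^2),\qquad v_r=\log_+(n_r/s_r).$$

Both vanish for $r=0$. Define

$$h_r=8\Lambda+u_{r-1}+v_{r-1},\qquad V_r=2+\frac{(1+\beta)\Lambda+2(\chi_r+a)/\beta+2\beta h_r}{2(1-5\beta)}.$$

*Bounding $s_r$.* Suppose that $D_{r-1}\le\beta\Delta$. Then the arm is not the leader and $g\ge(1-\beta)\Delta$. Let $s=s_r-1$ and $\tau=s\Delta^2$, so that $s_r\Delta^2\le\tau+1$. If $\tau<1$, the first claim of (6) holds.

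Otherwise $\Delta^{-2}\le s<N_r$, and $n_r=\Delta^{-2}$. We have $\log(s_{r-1}/s)\le u_{r-1}$ and

$$\log(s/s_{r-1})=\log\tau+\log(n_r/s_{r-1})\le\tau+8\Lambda+v_{r-1}.$$

Hence $\phi\le a+\beta^2(\tau+h_r)$. The arm was not rejected at step $s$. Squaring (3) gives

$$\begin{aligned}2(1-4\beta)\tau&\le(1+\beta)(\Lambda+2\phi)+(1+1/\beta)(\chi_r+\phi)\\&\le(1+\beta)\Lambda+\frac2\beta(\chi_r+\phi)\\&\le(1+\beta)\Lambda+\frac2\beta(\chi_r+a)+2\beta\tau+2\beta h_r .\end{aligned}$$

Thus $s_r\Delta^2\le V_r$.

*Bounding $v_r$.* If $v_r>0$, the arm was rejected at a step $s_r<\Delta^{-2}$. Since $g\le\Delta$ whatever the leader, (2) gives $\sqrt{\Lambda+2\phi}\le\sqrt2+\sqrt{\chi_r+\phi}$. It follows that

$$\Lambda+2\phi\le6+\tfrac32(\chi_r+\phi).$$

This forces $\chi_r>1$ and $\phi\le3\chi_r$, so that $\log(s_{r-1}/s_r)\le3\chi_r/\beta^2\le3\Lambda\chi_r$. In all cases, therefore,

$$v_r\le\mathbb I_{\{\chi_r>1\}}v_{r-1}+8\Lambda+3\Lambda\chi_r .$$

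As for (5), we conclude that $\|v_r\|_q\le c_q\Lambda$.

*Bounding $u_r$.* If $D_{r-1}\le\beta\Delta$, then $u_r\le\log V_r\le V_r$. Otherwise $s_r\Delta^2\le\rho^8N_{r-1}D_{r-1}^2/\beta^2$, and so $u_r\le9\Lambda+2z_{r-1}$.

The coefficient of $u_{r-1}$ in $V_r$ is at most $1/5$, and $1/\beta\le a/\beta\le\beta\Lambda$. With (5) and the bound on $v_{r-1}$, we obtain

$$\|u_r\|_q\le c_q\Lambda+\tfrac15\|u_{r-1}\|_q .$$

Hence $\|u_r\|_q\le c_q\Lambda$ and $\|h_r\|_q\le c_q\Lambda$. Substituting in the definition of $V_r$ proves the last two claims of (6).

**Step 3: the quality of the leader.** Let $p=1+\beta$. We show that for all $r\ge0$ and $y>0$,

$$\mathbb P\{x_r\ge y\}+\mathbb P\{D_r\ge y\}\le C\big(\Theta(y)/b_r\big)^p.\tag{7}$$

Define $\Phi_r=b_r/\Theta(x_r)$ and $\Psi_r=b_r/\Theta(D_r)$. Both are at most 1 for $r=0$. By Markov's inequality, it suffices to bound their $L^p$ norms uniformly in $r$.

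By (4) and (1), $\Psi_r\le4\xi_r^2\Phi_r+4\rho F_r\Psi_{r-1}$. The variable $\Phi_r$ is determined before the tournament, and $4\rho e^{-\Lambda/p}=4\rho^{-\beta/p}\le1/2$. Therefore

$$\|\Psi_r\|_p\le C\|\Phi_r\|_p+\tfrac12\|\Psi_{r-1}\|_p.\tag{8}$$

To bound $\Phi_r$, call an arm *near* if $\beta\Delta_k\le D_{r-1}$, and *far* otherwise. When the test ends, at least one of three cases holds.

*Case A: $N_r=\rho^8N_{r-1}$.* Then $\Theta(x_r)\ge\rho^2\Theta(x_{r-1})$ by (1), so $\Phi_r\le\Phi_{r-1}/2$.

*Case B: the durations $s_{k,r}$ of the near arms add up to at least $b_r/2$.* Let $d=x_r\vee D_{r-1}$. Each near arm contributes at least $\beta^2/d^2$ to $\Theta(d)$, and its duration is at most $x_r^{-2}$. Hence

$$\Big(\frac{x_r}d\Big)^2\le\frac{2\,\Theta(d)}{\beta^2b_r}.$$

If $d=x_r$, this says that $\Phi_r\le2/\beta^2$. Otherwise $b_r/\Theta(d)=\rho\Psi_{r-1}$, and (1) gives

$$\Phi_r\le(x_r/d)^{1/2}\rho\Psi_{r-1}\le C\Psi_{r-1}^{3/4}.$$

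*Case C: the durations of the far arms add up to at least $b_r/2$.* Call this event $E$. Given $\lambda>0$, let $d$ solve $\Theta(d)=b_r/\lambda$. If $\Phi_r\ge\lambda$, then $N_r\le d^{-2}$, so by (6) every far arm has $s_{k,r}\le V_{k,r}(\Delta_k\vee d)^{-2}$. By the inequalities of Markov and Minkowski, together with (1) and (6),

$$\mathbb P(E\cap\{\Phi_r\ge\lambda\})\le\frac4{b_r^2}\Big\|\sum_{k:\Delta_k>0}\frac{V_{k,r}}{(\Delta_k\vee d)^2}\Big\|_2^2\le\frac C{\lambda^2}.$$

As $p<2$, we get $\|\Phi_r\mathbb I_E\|_p\le C$.

The three cases together give

$$\|\Phi_r\|_p\le\tfrac12\|\Phi_{r-1}\|_p+C+C\|\Psi_{r-1}\|_p^{3/4}.\tag{9}$$

Fix $R$ and let $Q=\max_{r\le R}\|\Psi_r\|_p$, which is finite. By (9), $\|\Phi_r\|_p\le C(1+Q^{3/4})$ for $r\le R$. Then (8) gives $Q\le C(1+Q^{3/4})$. Thus $Q\le C$ independently of $R$, and (7) follows.

**Step 4: the pulls of $\mathcal A$ in one round.** Let $P_r$ be the number of pulls of arms of $\mathcal A$ in round $r$. Let $\lambda=b_r/\Theta(y)$ and $\gamma=\beta/2$. We show that

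$$\mathbb EP_r\le\frac{1+c\beta}2\log\rho\sum_{k\in\mathcal A}\frac1{\Delta_k^2}+Cb_r\lambda^{-1-\gamma}.\tag{10}$$

Since $P_r\le Cb_r$, we may assume that $\lambda\ge1$. Let

$$\mathcal E=\{D_{r-1}\le\beta y,\ x_r\le y\lambda^{-\beta/8}\}.$$

By (7) and (1), $\mathbb P(\mathcal E^c)\le C\lambda^{-(1-\beta/4)(1+\beta)}\le C\lambda^{-1-\gamma}$. The contribution of $\mathcal E^c$ is therefore covered by the second term of (10).

On $\mathcal E$, the leader is not in $\mathcal A$, and (6) applies to every arm of $\mathcal A$. The pulls made during the test are therefore covered by the first term of (10).

It remains to count the pulls made in the tournament on $\mathcal E$. Suppose that it has $n$ participants, of which $n'$ are in $\mathcal A$. Each of these $n'$ arms satisfies $V_{k,r}\ge N_r\Delta_k^2\ge\lambda^{\beta/4}$. Using the moment of order $1+12/\beta$ in (6),

$$\mathbb E[n'N_r\mathbb I_{\mathcal E}]\le\sum_{k\in\mathcal A}\frac{\mathbb E\big[V_{k,r}\mathbb I_{\{V_{k,r}\ge\lambda^{\beta/4}\}}\big]}{\Delta_k^2}\le C\Theta(y)\lambda^{-3}=Cb_r\lambda^{-4}.$$

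Since $nN_r\le2b_r$, Lemma 3 bounds the number of these pulls by $c_0\sqrt{2b_rn'N_r}$. By Jensen's inequality, its expectation on $\mathcal E$ is at most $Cb_r\lambda^{-2}$. This proves (10).

**Step 5: from rounds to stages.** We may assume that $t\ge\Theta(y)$.

Suppose that the algorithm is waiting at stage $t$ with leader $\ell_r$. Round $r+1$ has not begun, so $t\le\rho^4t_r$, which implies $b_r\ge t/C$. Summing (7) over these $r$ gives a geometric series. The probability that stage $t$ is a waiting stage with $\pi_t\in\mathcal A$ is thus at most $C(\Theta(y)/t)^{1+\gamma}$.

Suppose now that stage $t$ is the $j$-th pull of round $r$. Then $t_r<t$ and $j+1\le2\beta t_r$, so that

$$t_r\rho^U\in(t-j-1,t-j]\subset[(1-2\beta)t,t].$$

In particular $t_r<t\le\rho^3t_r$. This leaves at most three values of $r$, and each of them has $t/C\le b_r\le t$.

The triangular density $f$ of $U$ is 1-Lipschitz and satisfies $\sum_{i\in\mathbb Z}f(z-i)=1$ for all $z$. The density of $t_r\rho^U$ at $z$ is $f(\log_\rho(z/t_r))/(z\log\rho)$. For every $j\le\beta t_r$, the probability that $t_r\rho^U\in(t-j-1,t-j]$ is therefore at most

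$$\omega_r=\frac{f(\log_\rho(t/t_r))+3\beta}{(1-2\beta)\,t\log\rho}.$$

Over the relevant values of $r$,

$$\sum_r\omega_r\le\frac{1+9\beta}{(1-2\beta)\,t\log\rho}.$$

The content of the rounds is independent of $U$. Summing over $j$, the probability that stage $t$ belongs to a round and that $\pi_t\in\mathcal A$ is at most $\sum_r\omega_r\mathbb EP_r$. By (10), this is at most

$$\frac{1+c\beta}{2t}\sum_{k\in\mathcal A}\frac1{\Delta_k^2}+C\Big(\frac{\Theta(y)}t\Big)^{1+\gamma}.$$

The constant $c$ is absolute, so we can choose $\beta$ with $c\beta\le\eta$. □

### 3.2. The three types of bounds

Let $\overline S=\sum_{k=1}^K1/(\Delta_k\vee\Delta_{\min})$. We have $S\le\overline S\le K/\Delta_{\min}$, and $\overline S\le2S$ when the optimal arm is unique. In this section, $C$ depends only on $\eta$.

**Corollary 1** (Stagewise regret)**.** *For all $t\ge1$, Audit satisfies $\mathbb E\Delta_{\pi_t}\le C\sqrt{K/t}$ and*

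$$\mathbb E\Delta_{\pi_t}\le\frac{(1+\eta)S}{2t}+\frac{C\overline S}t\min\Big\{1,\Big(\frac{\overline S}{t\Delta_{\min}}\Big)^\gamma\Big\}.$$

*In particular, $\mathbb E\Delta_{\pi_t}\le C\overline S/t\le CK/(t\Delta_{\min})$.*

*Proof.* Let $G(y)=\sum_{k:\Delta_k\ge y}\Delta_k^{-2}$ and $\overline\Theta(y)=\Theta(y\vee\Delta_{\min})$. For $y\in(0,1]$, Theorem 2 gives

$$\mathbb P\{\Delta_{\pi_t}\ge y\}\le\frac{1+\eta}{2t}G(y)+\min\big\{1,\,C(\overline\Theta(y)/t)^{1+\gamma}\big\}.\tag{11}$$

By (1), this probability is at most $\min\{1,CK/(ty^2)\}$. Integrating in $y$ gives the first claim. For the second, note that

$$\int_0^1G=S,\qquad\int_0^1\overline\Theta\le3\overline S,\qquad\overline\Theta\le\overline S/\Delta_{\min}.\tag{12}$$

The middle bound follows from $\int_0^\infty y^{-1/2}(d\vee y)^{-3/2}dy=3/d$. Now integrate (11), using $\min\{1,Cz^{1+\gamma}\}\le Cz\min\{1,z^\gamma\}$ for $C\ge1$. □

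With a unique optimal arm, the expected regret between stages $t$ and $2t$ is thus $O(S)$ for every $t$. Each doubling of time costs no more, in order, than the full information bound recalled in Section 2.

**Corollary 2** (Cumulative regret)**.** *For all $t\ge1$, Audit satisfies*

$$\mathbb ER_t\le C\sqrt{Kt},\qquad\mathbb ER_t\le C\frac K{\Delta_{\min}}\overline{\log}\frac{t\Delta_{\min}^2}K,\qquad\mathbb ER_t\le(1+\eta)^2B_t+C\overline S .$$

*Proof.* The first two bounds follow by summing $C\min\{\sqrt{K/u},K/(u\Delta_{\min})\}$ over $u\le t$.

For the third, sum (11) over the stages after $\lceil\overline\Theta(y)\rceil$, and bound the earlier probabilities by 1. Since $\overline\Theta(y)\ge1$ for $y\le1$,

$$\sum_{u\le t}\mathbb P\{\Delta_{\pi_u}\ge y\}\le\frac{1+\eta}2G(y)\log_+\frac t{\overline\Theta(y)}+C\overline\Theta(y).$$

Integrate in $y$, using (12) and the fact that $\overline\Theta(y)\ge\Theta(\Delta_k)$ for $y\le\Delta_k$. This gives

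$$\mathbb ER_t\le\frac{1+\eta}2\sum_{k:\Delta_k>0}\frac1{\Delta_k}\log_+\frac t{\Theta(\Delta_k)}+C\overline S.\tag{13}$$

For $i\in\mathbb Z$, put in group $i$ the arms with $e^i\le t\Delta_k/S<e^{i+1}$, and let $\theta_iS$ be the sum of $1/\Delta_k$ over this group. Gaps within a group differ by a factor of at most $e$. An arm $k$ of group $i$ therefore has $\Theta(\Delta_k)\ge\theta_iS/(e\Delta_k)$, by (1). The sum in (13) is thus at most

$$S\sum_i\theta_i\log_+(e^{i+2}/\theta_i).$$

We now use $\theta\log_+(z/\theta)\le z$. The term of index $i$ is at most $e^{i+2}$ if $i<0$, and at most $(1+\eta)i\theta_i+e^{2-\eta i}$ if $i\ge0$. Since $S\sum_{i\ge0}i\theta_i\le2B_t$, the result follows. □

### 3.3. Comparison with other algorithms

**The conjectured bound.** Define two probability vectors on the suboptimal arms by $w_k=1/(S\Delta_k)$ and $w'_k=H/\Delta_k^2$. Then $t\Delta_k/S=tH\,w_k/w'_k$, and so

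$$B_t\ge\frac S2\Big(\log(tH)+\mathrm{KL}(w,w')\Big),\quad\text{with equality for }t\ge S/\Delta_{\min}.\tag{14}$$

The conjectured bound omits the divergence $\mathrm{KL}(w,w')$, which vanishes exactly when all positive gaps are equal. A version of the conjecture appears in (Bubeck & Cesa-Bianchi, 2012), and Lattimore (2015) refuted it for $C_K=0$. Degenne and Perchet asked whether an additive term $C_K$ could restore it. A rescaling of Lattimore's example shows that it cannot.

**Corollary 3.** *Consider the bound $\mathbb ER_t\le\kappa S\,\overline{\log}(tH)+C_K$, required for all $t$ and all problems with $K$ arms and a unique optimal arm. Audit satisfies it with $\kappa=O(\log K)$ and $C_K=0$. Any policy that satisfies it, whatever $C_K$, has $\kappa\ge(\frac18-o(1))\log K$.*

*Proof.* We have $w'_k=w_k^2/\sum_jw_j^2\ge w_k^2$, so $\sum_kw_k\log_+(w_k/w'_k)\le\log K$. Hence $B_t\le\frac S2(\log_+(tH)+\log K)$, and Corollary 2 gives the first claim.

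For the second, take $\epsilon\le1/2$ with $2\epsilon C_K\le1$. Every problem with gaps at most $2\epsilon$ has $C_K\le S$. By (14), hypothesis (a) of Theorem 1 holds with $c=2\kappa+1$.

Let $n=K-2$. Give gap $\epsilon$ to $n$ arms and gap $\epsilon/n$ to one arm, and let $t=\lceil1/H\rceil$. The assumed bound gives $\mathbb ER_t\le(\kappa+1)S$, while $B_t\ge\frac S4\log(n/2)$. Theorem 1 with $\eta=1/6$ yields

$$\kappa+1\ge\tfrac18\log(n/2)-\tfrac12\log\big(2592(2\kappa+1)\big).\qquad\square$$

**Cumulative bounds.** MOSS-anytime satisfies the first two bounds of Corollary 2, with far smaller constants. KL-UCB-switch (Garivier et al., 2022) and the Thompson sampling variant of Jin et al. (2023) are minimax optimal and asymptotically optimal.

The closest finite-time results are those of Lattimore, who identified how the other gaps should enter the logarithm of each arm. His anytime algorithm (Lattimore, 2016) loses iterated logarithms. Ada-UCB (Lattimore, 2018) is analysed for a known horizon. Its gap dependent finite-time bound holds up to a universal factor, and it attains the sharp constant in the limit $t\to\infty$ on a fixed problem. In Corollary 2 and Theorem 1, the leading constants agree up to a factor arbitrarily close to 1, uniformly in $t$, $K$ and the gaps, with a remainder $O(S)$. None of these earlier cumulative bounds implies a stagewise bound of order $S/t$.

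**Stagewise bounds.** The classical result is for $\epsilon_t$-greedy (Auer et al., 2002). Given a lower bound $d$ on $\Delta_{\min}$, it eventually pulls each suboptimal arm with probability $O(1/(td^2))$. Theorem 2 needs no such knowledge, replaces $d$ by the gap of the arm itself, and has the Lai–Robbins constant up to $1+\eta$.

EXP3++ (Seldin & Lugosi, 2017) estimates the gaps and explores at a rate with an extra logarithmic factor. Liu et al. (2024) give high probability bounds of order $t^{-1/2}$, up to logarithms, on every pulled arm. The last iterate of Tsallis-INF is studied by Zhan et al. (2025), and its limiting behaviour in (arXiv:2612.42828). We know of no earlier bound of order $S/t$ that holds at all stages with a universal constant.

**Techniques.** Comparing challengers with a leader goes back to Lai & Robbins (1985), and our tests are truncated tests of power one (Robbins, 1970). Giving a geometric schedule a random phase is a classical device in search problems (Beck & Newman, 1970). To our knowledge, the new ingredients are the centering of each test on its previous duration and the joint control of the leader and the resolution in Step 3.

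## 4. CONCLUSION

One anytime bandit algorithm can satisfy distribution free, single parameter dependent and distribution dependent bounds at each individual stage, with no logarithmic factor and with a leading constant arbitrarily close to that of Lai and Robbins. The cumulative regret that results has the sharp leading term $B_t$. Once $t\ge S/\Delta_{\min}$, this term equals $\frac S2(\log(tH)+\mathrm{KL}(w,w'))$.

The result has two limitations. The accuracy $\eta$ is fixed in advance, so no single tuning is proved to attain the Lai–Robbins constant exactly. The constants $C$ are also very large, and the algorithm as tuned here is not meant for practical use. Whether a simple index policy has the same stagewise guarantees remains open.
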